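\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short complexity proof for Kheirfam's full-Newton step infeasible
interior-point method in linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the iteration bound for Kheirfam's
full-Newton step infeasible interior-point method for linear optimization. The
algorithm and its parameter $\theta=1/(22n)$ are unchanged. The proof is an
induction on the single inequality $\|xs/\mu-e\|_1\leq 1/8$ and works in every
dimension. It also supplies a small additive correction that the bound needs
when the required accuracy is very coarse.
\end{abstract}

\noindent{\bf keywords}: Linear optimization, infeasible interior-point
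methods, full-Newton step, polynomial complexity.\\

\noindent{\bf AMS}: 90C05, 90C51.

\section{Introduction}
Infeasible interior-point methods (IIPMs) for linear optimization (LO) start
from a positive point that may violate the equality constraints, and they reduce
the residuals together with the duality gap. Kojima et al.\ \cite{KMM} proved
global convergence of such a method, and Zhang \cite{Zhang} and Mizuno
\cite{Mizuno} obtained polynomial bounds. Roos \cite{Roos} designed an IIPM that
takes only full-Newton steps, and later showed that its centering steps can be
dropped \cite{NewRoos}. In another line of work, Darvay \cite{Darvay} derived
search directions from an algebraic equivalent transformation (AET) of the
centering equation. Further directions of this kind are due to Darvay et al.\
\cite{DPT} and to Darvay and Tak\'acs \cite{Takacs}. Kheirfam \cite{Kheirfam}
combined the direction of \cite{Takacs} with the scheme of \cite{NewRoos} and
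gave the iteration bound $22n\log(M/\varepsilon)$, where $M$ is the largest of
the initial gap and the initial residual norms. Ill\'es et al.\ \cite{Illes}
treated a whole class of AETs for feasible methods, and Lee and Yun \cite{LeeYun}
extended that treatment to an IIPM with centering steps.

The proof in \cite{Kheirfam} follows a proximity measure $\delta$ that is tied
to the search direction. It needs a continuity argument for positivity, a
nonlinear estimate of $\delta$ after a step, two estimates taken from
\cite{NewRoos}, and conversions from $\delta$ back to the iterate. It ends with
a monotonicity argument and a numerical evaluation for $n\geq4$.

Our aim is a simpler proof of the main result, Theorem 5 of \cite{Kheirfam}. The
algorithm never evaluates $\delta$, so we are free to follow another quantity,
and we choose $\|xs/\mu-e\|_1$. This norm is affordable because the barrier
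update parameter is of order $1/n$ anyway. It bounds the products $x_is_i$ and
their sum directly, and its value after a step is estimated by the triangle
inequality. The two estimates from \cite{NewRoos} are replaced by one short
lemma, proved in full, and the other steps listed above disappear. Apart from
linear algebra, we use only complementary slackness.

The ingredients other than this choice of invariant are known. The identities
(\ref{h}) and (\ref{prod}) below appear in \cite{Kheirfam}, following
\cite{Takacs}. An AET direction is treated as a second-order perturbation of the
classical one in \cite{Illes,LeeYun}. Shifting the iterate and the step by means
of an optimal solution to obtain orthogonal vectors is a standard device for
IIPMs; see \cite{Mizuno}, \cite[Chapter 6]{Wright}, \cite{Roos,NewRoos} and
\cite[Lemmas 4.4 and 4.6]{LeeYun}.

Section 2 fixes the notation and records the orthogonality relation. Section 3
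recalls the search directions and the algorithm. The proof is given in
Section 4, and Section 5 closes with a remark on other directions.

\section{Preliminaries}
Products, quotients and powers of vectors are taken componentwise, $e$ is the
all-one vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the
1-norm. For $A\in\mathbb{R}^{m\times n}$ of rank $m$, we study the pair
\[
(P)\quad\min\{c^Tx: Ax=b,\ x\geq0\},\qquad
(D)\quad\max\{b^Ty: A^Ty+s=c,\ s\geq0\}.
\]
A triple $(x,y,s)$ with $x,s\geq0$ is an $\varepsilon$-solution if
\[
\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\leq\varepsilon .
\]
Throughout, both problems are feasible, and $\xi>0$ satisfies
$\|(x^*;s^*)\|_\infty\leq\xi$ for some optimal solution $(x^*,y^*,s^*)$. By
complementary slackness, $x^*s^*=0$. The starting point $(\xi e,0,\xi e)$ has
the residuals $r_b^0:=b-\xi Ae$ and $r_c^0:=c-\xi e$. The iterates will satisfy
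\begin{equation}\label{pert}
b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s>0,\qquad \mu=\nu\xi^2,
\end{equation}
with $0<\nu\leq1$.

Put $\bar x:=\xi e-x^*\geq0$ and $\bar s:=\xi e-s^*\geq0$. For all vectors
$u,z,w$ and every scalar $t$,
\begin{equation}\label{orth}
Au=t r_b^0,\quad A^Tz+w=t r_c^0\quad\Longrightarrow\quad
(u+t\bar x)^T(w+t\bar s)=0 .
\end{equation}
Indeed, $A\bar x=-r_b^0$ and $\bar s=A^Ty^*-r_c^0$, so that $A(u+t\bar x)=0$ and
$w+t\bar s=A^T(ty^*-z)$.

\section{The search directions}
Let $\theta\in(0,1)$ and $v:=\sqrt{xs/\mu}$, and suppose that $2v^2>e$. The step
of \cite{Kheirfam} is defined by
\begin{equation}\label{newton}
\begin{aligned}
A\Delta x&=\theta\nu r_b^0,\\
A^T\Delta y+\Delta s&=\theta\nu r_c^0,\\
s\Delta x+x\Delta s&=\mu v p_v,\qquad\text{where } p_v:=\frac{v-v^3}{2v^2-e}.
\end{aligned}
\end{equation}
The last equation linearizes $(xs/\mu)^2=xs/\mu$. The system has exactly one
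solution, since eliminating $\Delta x$ and $\Delta s$ leaves the positive
definite matrix $A\,{\rm diag}(x/s)A^T$.

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1} (Kheirfam \cite{Kheirfam})\\
\hline
{\bf Input:} $\varepsilon>0$, $\theta\in(0,1)$ and $\xi$ as in Section 2.\\
$(x,y,s):=(\xi e,0,\xi e)$;\quad $\nu:=1$;\quad $\mu:=\xi^2$;\\
{\bf while} $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\varepsilon$ {\bf do}\\
\qquad solve (\ref{newton});\\
\qquad $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;\\
\qquad $\mu:=(1-\theta)\mu$;\quad $\nu:=(1-\theta)\nu$;\\
{\bf end}\\
\hline
\end{tabular}
\end{center}

A subscript $+$ marks a value after one iteration; in particular,
$v_+^2=x_+s_+/((1-\theta)\mu)$. We use the customary scaled vectors
\[
d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s},\qquad q_v:=d_x-d_s,
\]
in terms of which the last equation of (\ref{newton}) reads $d_x+d_s=p_v$. Our
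proximity measure is
\[
\sigma(v):=\|v^2-e\|_1 .
\]

\section{Analysis of the algorithm}
We show that the algorithm maintains (\ref{pert}) and $\sigma(v)\leq\frac18$.
The latter inequality gives at once
\begin{equation}\label{basic}
v^2\geq\tfrac78e,\qquad v\geq\tfrac78e,\qquad x^Ts\leq\big(n+\tfrac18\big)\mu .
\end{equation}
In particular $2v^2-e\geq\frac34e$, so the step is defined.

\subsection{Upper bound for $\sigma(v_+)$}
\begin{lemma}\label{lem1}
Let $x,s>0$ and $\sigma(v)\leq\frac18$. Then $\|p_v\|\leq\frac16$. If moreover
$\|q_v\|\leq1$, then $x_+,s_+>0$ and
\[
(1-\theta)\sigma(v_+)\leq n\theta+\frac1{36}+\frac{\|q_v\|^2}{4},\qquad
x_+^Ts_+\leq\Big(n+\frac1{36}\Big)\mu .
\]
\end{lemma}
\begin{proof}
The vector
\begin{equation}\label{h}
h:=v^2-e+vp_v=\frac{(v^2-e)^2}{2v^2-e}
\end{equation}
satisfies $\|h\|_1\leq\frac43\sigma(v)^2\leq\frac1{48}$. Hence
$\|p_v\|\leq\frac87\|vp_v\|_1\leq\frac87\big(\frac1{48}+\frac18\big)=\frac16$.

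If $\|q_v\|\leq1$, then $d_x$ and $d_s$, which equal $\frac12(p_v\pm q_v)$, have
norm less than $\frac78$. So $x_+=x(v+d_x)/v$ and $s_+=s(v+d_s)/v$ are positive.
Their product is given by
\begin{equation}\label{prod}
(1-\theta)v_+^2=\frac{x_+s_+}{\mu}=v^2+vp_v+d_xd_s
=e+\Big(h+\frac{p_v^2}{4}\Big)-\frac{q_v^2}{4}.
\end{equation}
The term in parentheses has 1-norm at most $\frac1{48}+\frac1{144}=\frac1{36}$.
Subtracting $(1-\theta)e$ and taking 1-norms gives the first inequality. Summing
the components of (\ref{prod}) gives the second.
\end{proof}

\subsection{Upper bound for $\|q_v\|$}
\begin{lemma}\label{lem2}
If {\rm(\ref{pert})} holds and $\sigma(v)\leq\frac18$, then
$\|q_v\|\leq\|p_v\|+5n\theta$.
\end{lemma}
\begin{proof}
Let $\hat x:=x^*+\nu\bar x$ and $\hat s:=s^*+\nu\bar s$. Since $x_i^*s_i^*=0$,
one of $\hat x_i,\hat s_i$ equals $\nu\xi$, while the other lies in $[0,\xi]$.
Thus $\hat x^T\hat s\leq n\mu$. Applying (\ref{orth}) to $(x^*-x,y^*-y,s^*-s)$
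with $t=\nu$ gives $(\hat x-x)^T(\hat s-s)=0$. Together with $x^*,s^*\geq0$ and
(\ref{basic}), this yields
\[
\nu(s^T\bar x+x^T\bar s)\leq s^T\hat x+x^T\hat s=x^Ts+\hat x^T\hat s
\leq\tfrac{17}{8}n\mu .
\]
Hence the nonnegative vectors $g_x:=\theta\nu v\bar x/x$ and
$g_s:=\theta\nu v\bar s/s$ satisfy
\[
\|g_x\pm g_s\|\leq e^T(g_x+g_s)\leq\frac87v^T(g_x+g_s)
=\frac{8\theta\nu}{7\mu}(s^T\bar x+x^T\bar s)\leq\frac{17}{7}n\theta .
\]
Applying (\ref{orth}) to $(\Delta x,\Delta y,\Delta s)$ with $t=\theta\nu$, and
dividing by $\mu$, gives $(d_x+g_x)^T(d_s+g_s)=0$. The difference and the sum of
two orthogonal vectors have the same norm, so
\[
\|q_v+(g_x-g_s)\|=\|p_v+(g_x+g_s)\| .
\]
By the triangle inequality,
$\|q_v\|\leq\|p_v\|+\frac{34}{7}n\theta\leq\|p_v\|+5n\theta$.
\end{proof}

\subsection{Complexity analysis}
Let $M:=\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}$. If $\varepsilon\geq M$, the starting
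point is already an $\varepsilon$-solution, so we assume $0<\varepsilon<M$.

\begin{theorem}\label{main}
Let {\rm(P)} and {\rm(D)} be feasible, and let $\xi>0$ satisfy
$\|(x^*;s^*)\|_\infty\leq\xi$ for some optimal solution $(x^*,y^*,s^*)$. For
every $n\geq1$, Algorithm 1 with $\theta=\frac1{22n}$ is well defined and returns
an $\varepsilon$-solution after at most
\begin{equation}\label{count}
2+\Big\lceil\Big(22n-\frac12\Big)\log\frac M\varepsilon\Big\rceil
\end{equation}
iterations. In particular, whenever $\log(M/\varepsilon)\geq6$, the number of
iterations is at most
\begin{equation}\label{orig}
22n\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}.
\end{equation}
\end{theorem}
\begin{proof}
At the start, (\ref{pert}) holds and $\sigma(v)=0$. Suppose that an iterate
satisfies (\ref{pert}) and $\sigma(v)\leq\frac18$. The two lemmas give
$\|q_v\|\leq\frac16+\frac5{22}<\frac25$. So, by Lemma \ref{lem1}, $x_+,s_+>0$ and
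\[
\sigma(v_+)\leq\frac{22}{21}\Big(\frac1{22}+\frac1{36}+\frac1{25}\Big)
<\frac{22}{21}\cdot\frac5{44}=\frac5{42}<\frac18 .
\]
By (\ref{newton}), the step multiplies both residuals by $1-\theta$. Hence all
iterates satisfy (\ref{pert}) and $\sigma(v)\leq\frac18$.

After $k\geq1$ iterations, the residual norms are at most $(1-\theta)^kM$. Since
$n+\frac1{36}\leq n(1+\theta)\leq n/(1-\theta)$, Lemma \ref{lem1} also gives
\[
x^Ts\leq\big(n+\tfrac1{36}\big)(1-\theta)^{k-1}\xi^2\leq(1-\theta)^{k-2}M .
\]
The algorithm has therefore stopped once $(1-\theta)^{k-2}M\leq\varepsilon$.
This proves (\ref{count}), because
\[
-\log(1-\theta)=\sum_{j\geq1}\frac{\theta^j}{j}\geq
\sum_{j\geq1}\frac{\theta^j}{2^{j-1}}=\frac1{22n-\frac12}.
\]
Finally, with $L:=\log(M/\varepsilon)$, the number (\ref{count}) is less than
$22nL+3-L/2$, which is at most $22nL$ for $L\geq6$.
\end{proof}

By Lemma \ref{lem1}, every iterate also satisfies
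$\delta(v):=\frac12\|p_v\|\leq\frac1{12}$. This is the proximity condition
maintained in \cite{Kheirfam}.

\begin{remark}
In \cite{Kheirfam}, the bound (\ref{orig}) is stated with no condition on
$\varepsilon$. The count there follows $n\mu$, whereas the stopping test uses
$x^Ts$, which can be slightly larger. Theorem \ref{main} shows that this is
harmless for $\varepsilon\leq M/404$. For $\varepsilon$ close to $M$, however,
(\ref{orig}) can fail even after rounding up.

To see this, take any $n$ and let $A=(1,0,\dots,0)$, $b=1$, $c=e$ and $\xi=1$. An
optimal solution is $x^*=A^T$, $y^*=1$, $s^*=e-x^*$. Here $r_b^0=0$, $r_c^0=0$
and $M=n$. The first step is zero, because $v=e$. In the second step we have
$\mu=1-\theta$, $v^2=e/(1-\theta)$ and $d_x^Td_s=0$, so (\ref{prod}) gives
$x_+^Ts_+=n/(1+\theta)>n\exp(-\theta)$. For $\varepsilon=n\exp(-\theta)$ the
algorithm therefore needs a third iteration. The value of (\ref{orig}) is $1$,
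and that of (\ref{count}) is $3$. Thus the additive constant in (\ref{count})
cannot be lowered.
\end{remark}

\section{Conclusions}
The complexity bound for Kheirfam's method follows from the identity
(\ref{prod}), measured in the 1-norm, and the orthogonality relation
(\ref{orth}). The formula for $p_v$ entered the proof only through the
componentwise inequality $|h|\leq\frac43(v^2-e)^2$. The classical direction
$p_v=v^{-1}-v$, the direction $p_v=2(e-v)$ of \cite{Darvay} and the direction
$p_v=2(v-v^2)/(2v-e)$ of \cite{DPT} give $h=0$, $h=-(v-e)^2$ and
$h=(v-e)^2/(2v-e)$, respectively. Each satisfies that inequality under
(\ref{basic}), so Theorem \ref{main} holds for these directions with the same
proof.

\end{document}
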